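# Hyperplane and Lagrangian subproblems in constrained convex optimization: a cubic law for randomization

Claude

*Autonomous unpublished manuscript*

We compare the worst-case numbers of hyperplane (surrogate) subproblems and of Lagrangian subproblems needed to compute the value of a convex problem to within $\varepsilon$. The constraints multifunction is assumed to have its domain in the unit ball of a normed space $X$, the primal functional to have weakly compact level sets, and a Lagrange multiplier to lie in a given subset $M$ of the dual ball. Up to a logarithm, a factor $O(\varepsilon^{-2})$ and the replacement of $\varepsilon$ by $\varepsilon/25$, randomization saves no hyperplane subproblems, and deterministic methods of either kind need at most the cube of the number used by the best randomized Lagrangian method.

The exponent 3 is sharp. For suitable $X$, $M$ and a fixed small $\varepsilon$, deterministic methods need order $D$ subproblems, while a randomized Lagrangian method needs only $O(D^{1/3}\ln^2 D)$. Consequently there are polytopes, of dimension $e^{O(D^2)}$, on which randomization lowers the first-order oracle complexity of minimizing a sup-norm Lipschitz convex function, at fixed accuracy, from at least $D$ to $O(D^{1/3}\ln^2D)$.

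## 1. Introduction

Let $X\neq\{0\}$ be a real normed space with closed unit ball $B_X$, let $F$ be a locally convex space, $\Gamma:X\to2^F$ a multifunction with convex graph, and $h:F\to\bar R$ a convex functional. We are concerned with computing

$$v=\inf_{y\in\Gamma(0)}h(y).\tag{1.1}$$

This is the value at $0$ of the primal functional

$$f(x)=\inf_{y\in\Gamma(x)}h(y)\qquad(x\in X).\tag{1.2}$$

A functional $\Phi\in X^*$ gives rise to two relaxations of (1.1). The *Lagrangian subproblem*, developed for general multifunctions by Dolecki and Kurcyusz [7], is

$$\ell(\Phi)=\inf_{x\in X}\,\{f(x)+\Phi(x)\}.\tag{1.3}$$

The *hyperplane subproblem*, for $\Phi\ne0$, is

$$s(\Phi)=\inf_{\Phi(x)=0}f(x)=\inf_{\substack{y\in F\\0\in\Phi(\Gamma^{-1}(y))}}h(y).\tag{1.4}$$

For finite systems of inequalities, (1.4) corresponds to the surrogate problem of [10]. Singer proposed it, for multifunctions, as an alternative to (1.3), and proved the following.

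THEOREM 1.1 ([17], Lemmas 2.1, 2.2 and Theorem 3.1). *If $\Gamma$ is upper semi-continuous and $h$ is lower semi-continuous, then $f$ is convex and lower semi-continuous, and $v=\sup_{\Phi\neq0}s(\Phi)$.*

Both approaches replace one constrained problem by a family of simpler ones. Since $\ell(\Phi)\leqslant s(\Phi)\leqslant v$, the second appears to be the better. But a good $\Phi$ has first to be found. We therefore ask which approach requires fewer subproblems to be solved.

Fix a non-empty set $M\subset B_{X^*}$. We call a problem *admissible* for $(X,M)$ if $f=+\infty$ outside $B_X$, the level sets of $f$ are weakly compact, $v$ is finite, and there exists $\Psi\in M$ with

$$f(x)+\Psi(x)\geqslant v\qquad(x\in X).\tag{1.5}$$

The infima over $x$ in (1.3) and (1.4) are then attained. The *answer* to a subproblem consists of its value and of the set of all $x$ attaining it. Our upper bounds use only one arbitrary point of this set.

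A *deterministic method* with $T$ steps chooses $\Phi_1,\dots,\Phi_T$, each as an arbitrary function of the earlier answers, and then returns a number. It has accuracy $\varepsilon$ if this number is within $\varepsilon$ of $v$ for every admissible problem. A *randomized method* is a deterministic method drawn at random. It has accuracy $\varepsilon$ if, for every admissible problem, it succeeds with probability at least $2/3$. Only subproblems are counted, and other computations are free.

Let $S(\varepsilon)$ and $L(\varepsilon)$ be the least $T\geqslant1$ for which accuracy $\varepsilon$ is achieved by a deterministic method using hyperplane subproblems, respectively Lagrangian subproblems ($+\infty$ if there is none). Let $S_r(\varepsilon)$ and $L_r(\varepsilon)$ be the corresponding numbers for randomized methods.

The numbers $L$ and $L_r$ are first-order oracle complexities, in the sense of Nemirovski and Yudin [16], for the convex function $-\ell$. In the classical case of an $\ell_p$-ball and functions Lipschitz for the same norm, the randomized lower bounds match the deterministic upper bounds up to at most logarithmic factors [2], [6], [16]. For general geometries, upper bounds have been given in terms of martingale type [19] and, recently, of sequential fat-shattering dimension [4]. Lower bounds in terms of ordinary fat-shattering dimension are given in [18]. Randomization is known to help for sums of functions that are queried one summand at a time [20]. We know of no earlier polynomial gain for sequential methods on the class of all Lipschitz convex functions on a convex body, with exact first-order information. Methods based on aggregated constraints are studied in [9].

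We use three standard inequalities.

THEOREM 1.2 ([1], [13], [12]). *Let $t>0$.*

a) *If $\xi_1,\dots,\xi_m$ are real martingale differences with $|\xi_i|\leqslant b$, then $\mathbf P(m^{-1}\sum\xi_i>t)\leqslant e^{-mt^2/(2b^2)}$.*

b) *If $Z$ is a function of $m$ independent variables, and changing one of them changes $Z$ by at most $2/m$, then $\mathbf P(Z>\mathbf EZ+t)\leqslant e^{-mt^2/2}$.*

c) *The uniform distance between a distribution function on $R$ and the empirical distribution function of $m$ independent samples exceeds $t$ with probability at most $2e^{-2mt^2}$. In particular, its mean is at most $\sqrt{\pi/(2m)}$.*

Section 2 contains two lemmas for the lower bounds and two for the randomized method.

In §3 we prove the main results. For all $X$ and $M$, up to the factors mentioned in the abstract, $S$ and $L$ are bounded both by $S_r$ and by $L_r^3$ (Theorem 3.1). We then construct a randomized method (Theorem 3.2) and show that the cube is attained when $X$ is the $\ell_1$-space over a suitable tree and $M$ is the convex hull of its paths (Theorem 3.3). Thus, in this model and in the sense just described, the weaker relaxation (1.3) is never essentially more expensive than (1.4), and it can be cubically cheaper.

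In §4 we transfer the separation to the usual first-order model, and to rates of convergence on one fixed infinite-dimensional class.

## 2. Four lemmas

The first lemma uses a mistake-bound game of the kind introduced by Littlestone [11]. The passage from such games to martingales is familiar from online learning (see [19]). We write $\mathbf E_k$ for conditional expectation at time $k$.

LEMMA 2.1. *Let $\gamma>0$ and let $n\geqslant1$ be an integer. At least one of the following holds.*

(i) *$S(\gamma/2)\leqslant n$ and $L(\gamma/2)\leqslant n$.*

(ii) *On some finite filtered probability space there are adapted variables $x_k\in B_X$, $c_k\in[-1,1]$, and a random $\Psi\in M$, such that*

$$\Psi(x_k)\geqslant c_k+\gamma,\qquad\|\mathbf E_{k-1}x_k\|\leqslant\mathbf E_{k-1}c_k+\gamma/4\qquad(k=1,\dots,n).\tag{2.1}$$

Proof. For $V\subset M$, put $V(x,c)=\{\Psi\in V\mid\Psi(x)\geqslant c+\gamma\}$. Let $\mathscr V_0$ be the family of non-empty subsets of $M$. Declare $V\in\mathscr V_{k+1}$ if for every $\Phi\in B_{X^*}$ there is $x\in B_X$ with $V(x,\Phi(x))\in\mathscr V_k$.

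Suppose first that $V_0=M\notin\mathscr V_n$. Given $V_{t-1}\notin\mathscr V_{n-t+1}$, choose $\Phi_t$ such that $V_{t-1}(x,\Phi_t(x))\notin\mathscr V_{n-t}$ for all $x\in B_X$. Solve the subproblem of either kind for $\Phi_t$ (in the hyperplane case, use any hyperplane through $0$ if $\Phi_t=0$). If $r_t$ is its value and $x_t$ a minimizer, then in both cases

$$r_t=f(x_t)+\Phi_t(x_t)\leqslant v.\tag{2.2}$$

Put $V_t=V_{t-1}(x_t,\Phi_t(x_t))$. Since $V_n=\emptyset$, the multiplier $\Psi$ of (1.5) satisfies $\Psi(x_t)<\Phi_t(x_t)+\gamma$ for some $t$. For this $t$,

$$v\leqslant f(x_t)+\Psi(x_t)<r_t+\gamma.\tag{2.3}$$

Hence $\max_t r_t+\gamma/2$ is within $\gamma/2$ of $v$, and (i) holds.

Suppose now that $M\in\mathscr V_n$. For $V\in\mathscr V_{k+1}$, let

$$U=\{(x,c)\in B_X\times[-1,1]\mid V(x,c)\in\mathscr V_k\}.$$

We claim that $\operatorname{conv}U$ meets the open convex set $O=\{(x,c)\mid\|x\|-c<\gamma/4\}$. Otherwise some non-zero functional $\Phi(x)-\mu c$ is, on $U$, at least its supremum over $O$. This supremum is finite only if $\|\Phi\|\leqslant\mu$. We may thus take $\mu=1$, and the supremum is then $\gamma/4$. But $U$ contains a pair $(x,\Phi(x))$, on which the functional vanishes. This contradiction proves the claim.

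Consequently there is a finitely supported distribution on $U$ whose mean lies in $O$. Start from $V=M$, draw $(x_1,c_1)$ from this distribution, replace $V$ by $V(x_1,c_1)$, and continue for $n$ steps. The last set is non-empty, and any $\Psi$ in it satisfies (2.1). ■

Our difficult problems are finite linear programs. They are a primal form of the maxima of shifted affine functions used in [15], [16].

Let $C_1,\dots,C_T\subset B_X$ be non-empty polytopes, let $C_{T+1}=\{0\}$, and let $0<a_1<\dots<a_{T+1}$. For $t\leqslant T+1$, define

$$f_t(x)=\min\Big\{\sum_{j\leqslant t}\lambda_ja_j\ \Big|\ x=\sum_{j\leqslant t}\lambda_jx_j,\ x_j\in C_j,\ \lambda_j\geqslant0,\ \sum_{j\leqslant t}\lambda_j=1\Big\},\tag{2.4}$$

with $\min\emptyset=+\infty$, and put $f=f_{T+1}$. Then $f$ is the primal functional of the convex problem with $F=X$, $\Gamma(x)=\{x\}$, $h=f$.

LEMMA 2.2. a) *If some $\Psi\in M$ satisfies $\Psi\geqslant a_{T+1}$ on $C_1\cup\dots\cup C_T$, then this problem is admissible and $v=a_{T+1}$.*

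b) *If $\Phi(C_j)\subset\Phi(C_t)$ for all $j>t$, then each of the two subproblems for $\Phi$ has the same answer for $f$ as for $f_t$.*

c) *If $0<\theta<1$, and $\theta\Phi(C_j)\subset\Phi(C_t)$ and $a_t<\theta a_j$ for all $j>t$, then the hyperplane subproblem for $\Phi$ has the same answer for $f$ as for $f_t$.*

Proof. a) The level sets of $f$ are compact subsets of $B_X$, and $f(0)\leqslant a_{T+1}$. Since $a_j+\Psi\geqslant a_{T+1}$ on every $C_j$, we have $f+\Psi\geqslant a_{T+1}$.

For b) and c), regard the subproblems for $f$ as minimizations over the representations $(\lambda_j,x_j)$ in (2.4). It suffices to show that a feasible representation with $\lambda_j>0$ for some $j>t$ is not optimal. Two points of $C_t$ occurring in a representation can always be merged, by convexity.

In case b), replace $x_j$ by $x'\in C_t$ with $\Phi(x')=\Phi(x_j)$. This preserves $\Phi(x)$ and lowers the cost $\sum\lambda_ia_i$.

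In case c), take $x'\in C_t$ with $\Phi(x')=\theta\Phi(x_j)$, and replace $x_j$ by $x'$ with weight $\lambda_j/\theta$. This preserves $\Phi(x)=0$ and strictly lowers the cost. The weights now have sum greater than $1$. Dividing them by this sum preserves $\Phi(x)=0$ and lowers the cost again. ■

On $R^n$ we write $|\cdot|$ for the Euclidean norm and $\langle\cdot,\cdot\rangle$ for the scalar product. The next lemma is a variant of randomized smoothing (see [8]). For our purpose it is essential that the noise is bounded and that the estimates do not involve $n$.

LEMMA 2.3. *Let $G:R^n\to R$ be convex and $1$-Lipschitz for $\|\cdot\|_\infty$, and let $\eta>0$. Let $Z$ have independent coordinates with density $\cos^2(\pi t/2)$ on $[-1,1]$. Then $H(\Phi)=\mathbf EG(\Phi+\eta Z)$ is convex, $1$-Lipschitz for $\|\cdot\|_\infty$ and differentiable, with $\nabla H(\Phi)=\mathbf E\nabla G(\Phi+\eta Z)$. Moreover,*

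$$G\leqslant H\leqslant G+\eta,\qquad\|\nabla H(\Phi+u)-\nabla H(\Phi)\|_1\leqslant\pi|u|/\eta.\tag{2.5}$$

Proof. Convexity and the Lipschitz bound are preserved by averaging. The gradient $\nabla G$ exists almost everywhere and $\|\nabla G\|_1\leqslant1$, so the formula for $\nabla H$ follows by dominated convergence. Jensen's inequality and $\|Z\|_\infty\leqslant1$ give the first part of (2.5).

Let $\phi(t)=\cos(\pi t/2)$ on $[-1,1]$ and $\phi=0$ elsewhere. The density of $Z$ is $\psi^2$, where $\psi(z)=\prod_i\phi(z_i)$ is Lipschitz. Since $\int\phi^2=1$, $\int\phi\phi'=0$ and $\int\phi'^2=\pi^2/4$, we have

$$\|\psi(\cdot-w)-\psi\|_{L^2}\leqslant\|\langle w,\nabla\psi\rangle\|_{L^2}=\pi|w|/2.$$

By the Cauchy–Schwarz inequality, $\|\psi^2(\cdot-w)-\psi^2\|_{L^1}\leqslant\pi|w|$. The second part of (2.5) now follows from

$$\nabla H(\Phi+u)-\nabla H(\Phi)=\int\nabla G(\Phi+\eta z)\,\big[\psi^2(z-u/\eta)-\psi^2(z)\big]\,dz.\qquad■$$

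For $M\subset R^n$, put $\|x\|_M=\sup_{\Psi\in M}|\langle\Psi,x\rangle|$. We say that $M$ has *sampling constant* $\kappa$ if

$$\mathbf E\Big\|\frac1m\sum_{i=1}^mx_i-\mathbf Ex_1\Big\|_M\leqslant\frac\kappa{\sqrt m}\tag{2.6}$$

for all $m$ and all independent, identically distributed $x_i$ with $\|x_i\|_1\leqslant1$.

Let $W$ be the set of non-root nodes of a finite rooted tree. Write $w'\preceq w$ if $w'\in W$ lies on the path from the root to $w$, including $w$ itself. Given weights $\beta(w)\in[0,1]$, put

$$\Psi_w=\sum_{w'\preceq w}\beta(w')e_{w'},\qquad M=\operatorname{conv}\big(\{0\}\cup\{\Psi_w\mid w\in W\}\big)\subset[0,1]^W,\tag{2.7}$$

where the $e_w$ are the unit vectors.

LEMMA 2.4. *The set (2.7) has sampling constant $6$.*

Proof. Given the $x_i$, choose independently $\xi_i=\operatorname{sign}(x_i(w))e_w$ with probability $\beta(w)|x_i(w)|$, and $\xi_i=0$ with the remaining probability. Then $\langle\Psi_w,x_i\rangle$ is the conditional mean of $\sigma_w(\xi_i)=\sum_{w'\preceq w}\xi_i(w')$. By Jensen's inequality, the left side of (2.6) is at most

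$$\mathbf E\max_w\Big|\frac1m\sum_i\sigma_w(\xi_i)-\mathbf E\sigma_w(\xi_1)\Big|.\tag{2.8}$$

Identify the nodes with their numbers in a depth-first order. For each $w'$, the set $\{w\mid w'\preceq w\}$ is then an interval of integers $[l(w'),r(w'))$. Hence

$$\sigma_w(\xi)=1_{A_1\leqslant w}-1_{A_2\leqslant w}-1_{A_3\leqslant w}+1_{A_4\leqslant w},$$

where $(A_1,A_2)=(l(w'),r(w'))$ if $\xi=e_{w'}$, $(A_3,A_4)=(l(w'),r(w'))$ if $\xi=-e_{w'}$, and every $A_k$ not so specified equals $\operatorname{card}W+1$. Applying Theorem 1.2 c) to each $A_k$, we bound (2.8) by $4\sqrt{\pi/(2m)}\leqslant6/\sqrt m$. ■

## 3. Comparison theorems

THEOREM 3.1. *Let $X$ be a normed space, $\emptyset\ne M\subset B_{X^*}$ and $0<\varepsilon\leqslant1/2$. Then*

$$\max\{S(\varepsilon),L(\varepsilon)\}\leqslant257\,\varepsilon^{-2}\,T\ln(4T),\qquad\text{where }T=S_r(\varepsilon/25),\tag{3.1}$$

$$\max\{S(\varepsilon),L(\varepsilon)\}\leqslant257\,\varepsilon^{-2}\,T^3\ln(4T),\qquad\text{where }T=L_r(\varepsilon/25).\tag{3.2}$$

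Proof. We treat the two cases together, and we may assume $T<\infty$. Put $\gamma=2\varepsilon$ and, for $j=1,\dots,T$,

$$\begin{aligned}\delta&=\gamma/16,&\rho_j&=2\delta&&\text{in case (3.1)},\\ \delta&=\gamma/(16T),&\rho_j&=2\delta(T+1-j)&&\text{in case (3.2)}.\end{aligned}$$

In both cases $\rho_j\leqslant\gamma/8$. Let $q=\lceil2\delta^{-2}\ln(16T^2)\rceil$. Then $n=Tq$ does not exceed the asserted bound, so it suffices to exclude alternative (ii) of Lemma 2.1 for this $n$.

Assume (ii). The vectors $d_k=(x_k-\mathbf E_{k-1}x_k)/4$ are martingale differences and take finitely many values. Let $B\subset\frac12B_X$ be the absolutely convex hull of all these values, and put $|\Phi|_B=\max_B\Phi$. Define the block averages

$$z_j=\frac1q\sum_{k=(j-1)q+1}^{jq}d_k\in B\qquad(j=1,\dots,T).$$

By (2.1) and $\|\Psi\|\leqslant1$, we have $4\Psi(d_k)\geqslant c_k-\mathbf E_{k-1}c_k+3\gamma/4$. Therefore, by Theorem 1.2 a), the event

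$$E=\{\Psi(z_j)\geqslant\gamma/8\ \text{ for }j=1,\dots,T\}$$

has probability at least $1-Te^{-q\gamma^2/128}\geqslant15/16$.

For each outcome, form two problems (2.4), with

$$C_j=z_j+\rho_jB\subset2B\subset B_X,\qquad a_j=\frac\gamma{64}\Big(\frac\delta4\Big)^{T+1-j}\qquad(j\leqslant T),$$

and with $a_{T+1}=\gamma/64$, respectively $a_{T+1}=\gamma/16$. They share the functionals $f_1,\dots,f_T$. On $E$ we have $\Psi\geqslant\gamma/8-\gamma/16=\gamma/16$ on $C_1,\dots,C_T$. By Lemma 2.2 a), both problems are then admissible, and their values differ by $3\gamma/64>2\varepsilon/25$.

For each outcome in $E$, a randomized method with $T$ steps and accuracy $\varepsilon/25$ succeeds on both problems at once with probability at least $1/3$. By averaging, some deterministic method with $T$ steps succeeds on both problems for a set of outcomes of probability at least $5/16$. We show that this is impossible.

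Extend this method arbitrarily to all sequences of answers. Run it, giving at step $t$ the answer for $f_t$. Its $t$-th functional $\Phi_t$ is then a function of $z_1,\dots,z_{t-1}$. Apply Theorem 1.2 a) to the $j$-th block, conditionally on time $(j-1)q$. We find that

$$|\Phi_t(z_j)|\leqslant\delta|\Phi_t|_B\qquad(1\leqslant t\leqslant j\leqslant T)\tag{3.3}$$

holds except on an event of probability at most $2T^2e^{-q\delta^2/2}\leqslant1/8$.

Assume (3.3), and let $t<j\leqslant T+1$. In case (3.2), the centres of the intervals $\Phi_t(C_j)$ and $\Phi_t(C_t)$ are at most $2\delta|\Phi_t|_B$ apart, and the radius of the second exceeds that of the first by at least this amount. Hence Lemma 2.2 b) applies. In case (3.1),

$$\tfrac\delta2\,\Phi_t(C_j)\subset\big[-\delta|\Phi_t|_B,\ \delta|\Phi_t|_B\big]\subset\Phi_t(C_t),\qquad a_t<\tfrac\delta2\,a_j,$$

so Lemma 2.2 c) applies.

By induction on $t$, the run just described is therefore the true run on each of the two problems. The method returns the same number for both, and so fails on at least one. It can thus succeed on both with probability at most $1/8<5/16$, a contradiction. ■

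REMARK 3.1. Lemma 2.2 b) covers both kinds of subproblems. Hence (3.2) remains true if the randomized method may choose the kind of subproblem at each step.

We now construct the method which shows that (3.2) is sharp. It couples two sequences by a line search, an idea going back to Nemirovski [14]. The exponent $1/3$ has appeared for the number of *parallel rounds* in [15], [3], [5], where each round contains polynomially many queries. Here the total number of queries is small, because at fixed accuracy the method needs gradients only to constant precision in the weak seminorm $\|\cdot\|_M$. Below, $C$ and $c$ denote positive absolute constants.

THEOREM 3.2. *Let $M\subset[0,1]^n$ be a compact convex set containing $0$, with sampling constant $\kappa\geqslant1$, such that $|\Psi|^2\leqslant D$ on $M$, where $D\geqslant1$. Let $0<\eta\leqslant1/2$. There is a randomized method which requests subgradients at no more than*

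$$C\kappa^2\eta^{-6}D^{1/3}\ln^2(2D/\eta)\tag{3.4}$$

*points and has the following property.*

*Let $G:R^n\to R$ be convex and $1$-Lipschitz for $\|\cdot\|_\infty$. Suppose that $G\geqslant G_*$ on $R^n$ and that $G(\Psi)\leqslant G_*+\eta$ for some $\Psi\in M$. Then, with probability at least $2/3$, the method returns a point $P$ with $G(P)\leqslant G_*+9\eta$, and $P$ and all the queried points lie within sup-norm distance $\eta$ of $\operatorname{conv}(M\cup\{G\leqslant G(0)+\eta\})$.*

Proof. Let $H$ be as in Lemma 2.3, so that

$$H\geqslant G_*,\qquad H(\Psi)\leqslant G_*+2\eta,\qquad H(0)\leqslant H(\Psi)+1\leqslant G_*+2.\tag{3.5}$$

Put

$$T=\lceil3D^{1/3}\eta^{-2}\rceil,\qquad J=\lceil\log_2(80\sqrt D\,\eta^{-4})\rceil,\qquad\alpha=\eta^2/5,$$

$$m=\big\lceil\alpha^{-2}\max\{4\kappa^2,\ 8\ln(3T(J+1))\}\big\rceil.$$

An *estimate at $\Phi$* is the average $\hat g$ of subgradients of $G$ at $\Phi+\eta Z_1,\dots,\Phi+\eta Z_m$, where the $Z_i$ are fresh independent copies of $Z$. Almost surely these subgradients are gradients. By (2.6) and Theorem 1.2 b), conditionally on the past,

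$$\|\hat g-\nabla H(\Phi)\|_M\leqslant\alpha\tag{3.6}$$

fails with probability at most $e^{-m\alpha^2/8}\leqslant1/(3T(J+1))$.

*The method.* Put $Y_1=U_1=0$. For $t=1,\dots,T$, perform the following three steps.

1. Let $e_t=U_t-Y_t$ and $[a,b]=[0,1]$. Repeat $J$ times: take an estimate $\hat g$ at $Y_t+\frac{a+b}2e_t$; if $\langle\hat g,e_t\rangle\leqslant-\eta$, replace $a$ by $\frac{a+b}2$, and otherwise replace $b$ by $\frac{a+b}2$. Then put $P_t=Y_t+ae_t$.

2. Take an estimate $\hat g_t$ at $P_t$, and put $K_t=\{U\in M\mid\langle\hat g_t,U-U_t\rangle\leqslant-3\eta\}$. If $K_t=\emptyset$, stop.

3. Let $U_{t+1}$ be the Euclidean projection of $U_t$ onto $K_t$, and put
$$u_t=U_{t+1}-U_t\neq0,\qquad\tau_t=\frac{\eta^2}{2|u_t|},\qquad Y_{t+1}=P_t+\tau_tu_t.$$

The output $P$ is the last $P_t$ computed. The number of queries is at most $T(J+1)m$, which is bounded by (3.4). With probability at least $2/3$ all the estimates satisfy (3.6), and we assume this from now on.

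*Descent.* Let $M^\pm=\operatorname{conv}(M\cup-M)$ and $\Sigma_t=\sum_{i<t}\tau_i$. We prove by induction that

$$H(Y_t)\leqslant H(0)-\eta\Sigma_t,\qquad Y_t\in(1+2\Sigma_t)M^\pm.\tag{3.7}$$

This is clear for $t=1$. If it holds for $t$, then $\Sigma_t\leqslant2/\eta$ by (3.5). Hence $e_t\in(2+4/\eta)M^\pm\subset(5/\eta)M^\pm$.

Consider the convex function $\varphi(r)=H(Y_t+re_t)$. By (3.6), step 1 evaluates $\varphi'$ with error at most $5\alpha/\eta=\eta$. By Lemma 2.3, $|\varphi'|\leqslant5/\eta$, and $\varphi'$ has Lipschitz constant at most

$$\pi|e_t|\,\|e_t\|_\infty/\eta\leqslant25\pi\sqrt D/\eta^3\leqslant2^J\eta.$$

At the end of step 1, either $a=0$ or $\varphi'(a)\leqslant0$, so $\varphi(a)\leqslant\varphi(0)$. If $b<1$, then $\varphi'(b)>-2\eta$, whence $\varphi'(a)\geqslant-3\eta$. If $b=1$, then $(1-a)|\varphi'(a)|\leqslant2^{-J}\cdot5/\eta\leqslant\eta$. Writing $g_t=\nabla H(P_t)$, we obtain in both cases

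$$H(P_t)\leqslant H(Y_t),\qquad\langle g_t,U_t-P_t\rangle=(1-a)\varphi'(a)\geqslant-3\eta.\tag{3.8}$$

Furthermore, (3.6) gives

$$|\langle\hat g_t-g_t,u\rangle|\leqslant2\alpha\leqslant\eta\qquad(u\in M-M).\tag{3.9}$$

If step 3 is performed, it follows that $\langle g_t,u_t\rangle\leqslant-2\eta$. Since $\|u_t\|_\infty\leqslant1$, integration of (2.5) yields

$$H(Y_{t+1})\leqslant H(P_t)-2\eta\tau_t+\frac{\pi\tau_t^2|u_t|}{2\eta}\leqslant H(P_t)-\eta\tau_t.\tag{3.10}$$

Also $P_t\in(1+2\Sigma_t)M^\pm$ and $u_t\in2M^\pm$. Thus (3.7) holds for $t+1$.

By (3.8) and (3.10), the values $H(P_t)$ are non-increasing. By (3.7) and (2.5), $G(Y_t)\leqslant G(0)+\eta$. Every estimate is taken on a segment $[Y_t,U_t]$, so the assertion about the location of the points follows.

*Accuracy.* Suppose that $\Psi\in K_t$ at every step. Then all $T$ rounds are completed, and the projection inequality gives

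$$|U_{t+1}-\Psi|^2\leqslant|U_t-\Psi|^2-|u_t|^2.$$

Hence $\sum_t|u_t|^2\leqslant D$. On the other hand, $\Sigma_{T+1}\leqslant2/\eta$ means that $\sum_t|u_t|^{-1}\leqslant4\eta^{-3}$. By Hölder's inequality,

$$T^3\leqslant\Big(\sum_t|u_t|^2\Big)\Big(\sum_t|u_t|^{-1}\Big)^2\leqslant16D\eta^{-6},\tag{3.11}$$

contrary to the choice of $T$.

Therefore $\Psi\notin K_t$ for some $t$. For this $t$, (3.9) gives $\langle g_t,\Psi-U_t\rangle>-4\eta$. By convexity and (3.8),

$$H(\Psi)\geqslant H(P_t)+\langle g_t,\Psi-U_t\rangle+\langle g_t,U_t-P_t\rangle\geqslant H(P_t)-7\eta.$$

Together with (3.5), this gives $G(P)\leqslant H(P)\leqslant H(P_t)\leqslant G_*+9\eta$. ■

Consider now the infinite rooted tree in which each node of depth $k-1$ has $5^k+1$ children ($k\geqslant1$). Let $W_D$ be the set of its nodes of depths $1,\dots,D$. Put $X_D=\ell_1(W_D)$, a space of dimension $e^{O(D^2)}$. Let $M_D\subset B_{X_D^*}$ be the set (2.7) with all weights equal to $1$.

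THEOREM 3.3. *Let $D\geqslant2$ be an integer and $0<\varepsilon\leqslant1/500$. For the pair $(X_D,M_D)$ we have*

$$D<S(\varepsilon),\,L(\varepsilon)\leqslant\frac D{4\varepsilon^2}+1,\qquad S_r(\varepsilon)\geqslant\frac{cD}{\ln D},\tag{3.12}$$

$$c\Big(\frac D{\ln D}\Big)^{1/3}\leqslant L_r(\varepsilon)\leqslant C\varepsilon^{-6}D^{1/3}\ln^2(D/\varepsilon).\tag{3.13}$$

*The bounds $S(\varepsilon)>D$ and $L(\varepsilon)>D$ hold already for $\varepsilon=1/20$. In particular, the exponent $3$ in (3.2) cannot be lowered, either for $S$ or for $L$, whatever dependence on $\varepsilon$ is allowed.*

Proof. Take a deterministic method with $D$ steps. Let $w_0$ be the root, and put $a_t=t/(20(D+1))$ for $t\leqslant D$. We construct nodes $w_t$ and sets $C_t=\{z_t\}$ during the run.

When $\Phi_t$ has been chosen, let $E_t$ be the $\ell_1$-space over the children of $w_{t-1}$, and put

$$N_t=E_t\cap\ker\Phi_1\cap\dots\cap\ker\Phi_t.$$

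The space $E_t/N_t$ has dimension at most $t$. By comparison of volumes, its unit ball contains at most $5^t$ points with mutual distances greater than $1/2$. Hence there are distinct children $w_t,w_t'$ and a vector $\lambda\in E_t$, with $\|\lambda\|_1\leqslant1/2$, such that

$$z_t=\tfrac25\,(e_{w_t}-e_{w_t'}-\lambda)\in N_t.$$

Then $\|z_t\|_1\leqslant1$ and $z_t(w_t)\geqslant1/5$. We give the method the answer for the functional $f_t$ of (2.4).

At the end we have $\Psi_{w_D}(z_t)=z_t(w_t)\geqslant1/5$ for all $t$. By Lemma 2.2 a), the choices $a_{D+1}=1/20$ and $a_{D+1}=1/5$ give two admissible problems, whose values differ by $3/20$. Since $\Phi_t(C_j)=\{0\}$ for $j\geqslant t$, Lemma 2.2 b) shows that all our answers were correct for both problems. Thus $S(1/20)>D$ and $L(1/20)>D$. The lower bounds for $S_r$ and $L_r$ now follow from Theorem 3.1, applied with accuracy $1/20$.

For the deterministic upper bound, put $\gamma=2\varepsilon$, $\Phi_1=0$ and $\Phi_{t+1}=\Phi_t+\gamma x_t$, with $x_t$ as in (2.2). This is the perceptron rule. Since $|x_t|\leqslant1$, each step with $\Psi(x_t)\geqslant\Phi_t(x_t)+\gamma$ lowers $|\Psi-\Phi_t|^2$ by at least $\gamma^2$. Since $|\Psi|^2\leqslant D$, inequality (2.3) holds for some $t\leqslant D/\gamma^2+1$. We conclude as in Lemma 2.1.

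Finally, for an admissible problem the function $G=-\ell$ is convex and $1$-Lipschitz for $\|\cdot\|_\infty$. By (1.5), it attains its minimum $-v$ on $M_D$. If $x$ is a minimizer in (1.3), then $-x$ is a subgradient of $G$ at $\Phi$. By Lemma 2.4 we may apply Theorem 3.2 with $\kappa=6$, $G_*=-v$ and $\eta=\varepsilon/9$. One more subproblem gives $\ell(P)$, which lies in $[v-\varepsilon,v]$ with probability at least $2/3$. This proves the upper bound in (3.13). ■

REMARK 3.2. a) The method finds a nearly optimal hyperplane for Theorem 1.1 without solving any hyperplane subproblem. Indeed, when it succeeds and $P\neq0$, we have $s(P)\geqslant\ell(P)\geqslant v-\varepsilon$. If $P=0$, every hyperplane through $0$ will do.

b) Inequality (3.11) explains the cube geometrically. A long projection step $u_t$ lowers the squared distance to the multiplier by at least $|u_t|^2$. A short one is a direction along which $H$ has small curvature, and it lowers $H$ by an amount proportional to $1/|u_t|$.

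## 4. The cases of first-order minimization and of a fixed infinite-dimensional class

In the usual first-order model [16], a method receives the value and a subgradient of an unknown convex function at points of a convex body $Q$. It must return a nearly minimal point of $Q$. The separation persists in this model, although queries outside $Q$ are now forbidden.

COROLLARY 4.1. *Let $D\geqslant2$, and let $Q$ be the polytope $M_D+[-\frac1{100},\frac1{100}]^{W_D}$. Consider the minimization, to within $1/20$, of convex functions on $Q$ which are $1$-Lipschitz for $\|\cdot\|_\infty$. Every deterministic first-order method needs at least $D$ queries in the worst case. Some randomized first-order method succeeds on every such function, with probability at least $2/3$, using at most $CD^{1/3}\ln^2D$ queries.*

Proof. Apply a deterministic method with $T$ queries to the restriction of $-\ell$ to $Q$, for an admissible problem. Its minimum is $-v$, so one further query gives $v$ to within $1/20$. By Theorem 3.3, $T+1>D$.

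For the second assertion, let $g$ be a function of the class. Extend it to a convex $1$-Lipschitz function on the whole space by infimal convolution with the norm. Let $d$ be the sup-norm distance to $M_D$, and put

$$G=(g+999\,d)/1000,\qquad\eta=10^{-6}.$$

Then $G$ is convex and $1$-Lipschitz, and it attains its global minimum $\min_{M_D}g/1000$ on $M_D$. At an interior point of $Q$, one query to $g$ provides a subgradient of $G$. Run the method of Theorem 3.2, abandoning it if it asks for any other point.

Since $g(Y)\geqslant g(0)-1-d(Y)$, the inequality $G(Y)\leqslant G(0)+\eta$ implies $d(Y)\leqslant1.001/998<1/500$. As $d$ is convex, on the event of Theorem 3.2 the output $P$ and all the queried points are interior to $Q$. On this event,

$$g(P)\leqslant1000\,G(P)\leqslant\min_{M_D}g+0.009\leqslant\min_Qg+0.019.\qquad■$$

By weighting the tree we obtain one fixed class on which randomization changes the exponent of the rate of convergence.

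COROLLARY 4.2. *For every $p>9$ there is a convex set $M\subset B_{\ell_\infty}$ such that, for the pair $(\ell_1,M)$ and all $0<\varepsilon\leqslant1/20$,*

$$\min\{S(\varepsilon),L(\varepsilon)\}\geqslant(20\varepsilon)^{-p},\qquad L_r(\varepsilon)\leqslant C_p\,\varepsilon^{-6-p/3}\ln^2(1/\varepsilon),\tag{4.1}$$

*where $C_p$ depends only on $p$.*

Proof. Let $X=\ell_1(\bigcup_DW_D)$. Define $M$ by (2.7), giving weight $k^{-1/p}$ to the nodes of depth $k$.

In the construction of Theorem 3.3 we now have $\Psi_{w_D}(z_t)\geqslant D^{-1/p}/5$. After multiplying all the $a_t$ by $D^{-1/p}$, the same argument shows that accuracy $D^{-1/p}/20$ requires at least $D+1$ deterministic steps. The choice $D=\lfloor(20\varepsilon)^{-p}\rfloor$ gives the first inequality.

For the second, put $\eta=\varepsilon/9$ and $D=\lceil\eta^{-p}\rceil$. Let $G$ be the restriction of $-\ell$ to the functionals supported on $W_D$. Its subgradients are obtained by restricting those of $-\ell$. Truncation to $W_D$ moves each point of $M$ by at most $\eta$ in norm, and it maps $M$ onto a set of the form (2.7), on which $|\Psi|^2\leqslant D$. Hence Theorem 3.2 applies with $G_*=-v$ and $\kappa=6$, and (3.4) gives (4.1). ■

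REMARK 4.1. The sets $M$ in these examples are much smaller than the dual ball, and $\dim X_D$ is superpolynomial in $D$. We have not decided whether a polynomial gain from randomization is possible when $M=B_{X^*}$, that is, when the domain of $-\ell$ to be searched is the unit ball of the norm in which it is Lipschitz. Nor do we claim that the powers of $\varepsilon$ or the logarithms above are best possible.
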